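# WHICH ADAPTIVE ALGORITHMS CONVERGE FOR ALL DATA? A CONVERSE PASSIVITY THEOREM FOR SMALL STEP SIZE

Claude

*Autonomous unpublished manuscript*

## SUMMARY

To first order in the step size, a linear adaptive algorithm is governed by the eigenvalues of a mean matrix that depends on the unknown statistics of the data. We characterize the algorithms for which these eigenvalues are favourable for *all* bounded stationary regressor sequences. We assume at least three weights. The gains are locally bounded functions of the regressors, with fading memory and no dependence on the step size, and they may be non-linear and discontinuous. We prove that the first order rate is always at least the smallest eigenvalue of a positively weighted input covariance if and only if two passivity inequalities hold with respect to one constant matrix. Under a non-degeneracy condition, an algorithm that is not passive even with zero weight diverges exponentially, at all small step sizes, for some finite state Markov input. For tapped delay lines whose gain vector is formed from a fading memory filter of the input, first order stability for all inputs and all lengths holds if and only if the filter is linear and positive real. The main tool is a rigidity theorem for convex cones of stable matrices.

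Key words: adaptive algorithms; products of random matrices; passivity; positive real condition; LMS

## 1. INTRODUCTION

An adaptive algorithm is used when the statistics of the data are not known, yet the standard convergence theorems contain a hypothesis on exactly these statistics. This paper asks which algorithms satisfy that hypothesis whatever the data may be.

To state the problem, let

$$y_n=X_n^tW+w_n \tag{1}$$

where the regressor $X_n$ and the unknown $W$ are real vectors of length $N$, and $w_n$ is noise. We consider the algorithms

$$\hat W_{n+1}=\hat W_n+\mu\sum_{j=0}^{M}(y_{n-j}-X_{n-j}^t\hat W_n)Z_{n,j} \tag{2}$$

The gains $Z_{n,j}=Z_j(X_n,X_{n-1},\dots)$ are fixed measurable functions that do not depend on the step size $\mu>0$. For $M=0$ we write $Z_n$ for the only gain. This case contains LMS and its normalized, quantized, filtered and Newton type variants. The case $M>0$ adds data reusing methods such as affine projection. Without noise, the error $\Delta_n=\hat W_n-W$ is propagated by a product of random matrices:

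$$\Delta_{n+1}=(\mathbf I-\mu\mathbf T_n)\Delta_n,\qquad \mathbf T_n=\sum_{j=0}^M Z_{n,j}X_{n-j}^t \tag{3}$$

Let $\lambda_*(\mathbf A)$ denote the smallest real part of an eigenvalue of $\mathbf A$. Moustakides$^{1}$ treated $M=0$, gains with finite memory and geometrically ergodic Markov data, possibly unbounded. Without the Independence Assumption, he showed that the slowest mode of the mean error has rate $\mu\lambda_*(\mathbb E\{\mathbf T_0\})+o(\mu)$. Thus the sign of $\lambda_*(\mathbb E\{\mathbf T_0\})$ decides stability. Stability of the averaged recursion is likewise a hypothesis in general tracking theory,$^{2}$ in later work on Markovian matrix products$^{3}$ and adaptive optimizers,$^{4}$ and in the analysis of the Kaczmarz method with mismatched adjoint.$^{5}$

Two kinds of results bear on when this hypothesis holds for all data. Passivity and positive realness are classical sufficient conditions, and for particular schemes containing a linear filter it is well known that their failure can cause instability.$^{6-8}$ There are also counterexamples for particular algorithms. Sethares et al.$^{9}$ showed that signed regressor LMS can diverge. Sethares,$^{10}$ whose work is the closest to ours, gave a generic counterexample for LMS with a memoryless data non-linearity. Further examples are in References 11 and 12. We know of no necessary and sufficient condition for the whole class (2). The converse passivity theorems of control theory$^{13}$ do not supply one, since they assume stability in feedback with every passive system, whereas here only the data vary.

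We give such a condition for $N\ge3$ and gains with fading memory. All stability and rate conditions below are of first order in $\mu$.

* A rate guarantee for all bounded stationary data is equivalent to passivity with respect to one constant matrix. Under a non-degeneracy assumption the same holds for stability (Theorem 2).
* Under that assumption, stability uniformly over all bounded sequences is equivalent to the existence of a constant quadratic Lyapunov function (Theorem 3).
* On tapped delay lines, a gain obtained by filtering the input is stable for all inputs and all lengths exactly when the filter is linear and positive real (Theorem 4).
* Among uniformly stable algorithms with $M=0$ that are never slower than LMS, none has a smaller first order excess mean square error than LMS on any input (Corollary 2).

## 2. CONES OF STABLE MATRICES AND PASSIVITY

### 2.1. Assumptions and definitions

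By *stationary data* we mean a bounded stationary process $\{X_n\}_{n\in\mathbb Z}$ in $\mathbb R^N$. By *finite Markov data* we mean $X_n=X(\xi_n)$, where $\{\xi_n\}$ is a stationary, irreducible and aperiodic finite chain and $\mathbb E\{X_0X_0^t\}$ is non-singular. We fix a bounded measurable *weight* $\kappa(x)$, either positive everywhere or identically zero, and put

$$\mathbf A=\mathbb E\{\mathbf T_0\},\qquad \mathbf R=\mathbb E\{\kappa(X_0)X_0X_0^t\} \tag{4}$$

A *burst* $b$ is a deterministic sequence $\{X_n\}_{n\in\mathbb Z}$ with finitely many non-zero terms. To it we attach the finite sums

$$\mathbf A_b=\sum_n\mathbf T_n,\qquad \mathbf R_b=\sum_n\kappa(X_n)X_nX_n^t \tag{5}$$

If the only non-zero term of $b$ is $x$, then $\mathbf A_b=z(x)x^t$ for a vector $z(x)$, which we call the *impulse gain*. We use two assumptions.

$\mathscr A1$. For each $r>0$ the gains are bounded on the set of pasts whose terms have norm at most $r$. The largest difference between the gains at two such pasts that agree in their $m$ most recent terms tends to zero as $m\to\infty$.

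$\mathscr A2$. Every line through the origin contains a point $x\ne0$ with $z(x)\ne0$. For any non-zero vectors $v,\ell$ there is an $x$ with $(v^tx)(\ell^tz(x))\ne0$.

Assumption $\mathscr A1$ is fading memory$^{14}$ without any continuity requirement. It admits all locally bounded gains with finite memory, and also regularized exponential windows.

Assumption $\mathscr A2$ excludes algorithms that are blind in some direction. If it fails, there is a basis $x_1,\dots,x_N$ for which $\sum z(x_i)x_i^t$ is singular. With finite memory, presenting these vectors as isolated impulses gives non-singular input covariance but singular $\mathbf A$. Hence every finite memory algorithm with $\lambda_*(\mathbf A)>0$ for all finite Markov data satisfies $\mathscr A2$.

We call the algorithm *passive with weight $\kappa$* if there is a non-singular constant matrix $\mathbf Q$, with $\mathbf Q+\mathbf Q^t\ge0$, such that every burst satisfies

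$$v^t\mathbf Q\mathbf A_bv\ \ge\ (v^t\mathbf Qv)(v^t\mathbf R_bv) \tag{6}$$

$$\operatorname{trace}\{\operatorname{adj}(\mathbf V^t\mathbf Q\mathbf V)\,\mathbf V^t\mathbf Q\mathbf A_b\mathbf V\}\ \ge\ 2\det(\mathbf V^t\mathbf Q\mathbf V)\,\lambda_*(\mathbf V^t\mathbf R_b\mathbf V) \tag{7}$$

for all unit vectors $v$ and all $N\times2$ matrices $\mathbf V$ with orthonormal columns. Here adj denotes the adjugate.

For $M=0$ and $\kappa=0$, inequality (6) reads $\sum_n(v^t\mathbf QZ_n)(v^tX_n)\ge0$. This is the usual passivity inequality, required in every direction $v$. If $\mathbf Q$ is symmetric, (7) follows from (6) by rotating $\mathbf V$ so that $\mathbf V^t\mathbf Q\mathbf V$ is diagonal.

### 2.2. Rigidity of stable cones

Dependent data can spend long stretches in different regimes. As a result, the mean matrices of one algorithm fill a convex cone, up to scaling and closure. A convex set of stable matrices need not have a common Lyapunov function.$^{15}$ Our cones, however, contain many matrices of rank one, and this forces a rigid structure.

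**Theorem 1**

Let $N\ge3$ and let $\mathscr C$ be a closed convex cone of real $N\times N$ matrices, none of which has a negative real eigenvalue. Let $\Gamma$ be the set of pairs $(x,z)$ of non-zero vectors with $zx^t\in\mathscr C$. Suppose that

(i) every $x\ne0$ is the first component of a pair in $\Gamma$;

(ii) for any non-zero $v,\ell$, some pair in $\Gamma$ has $(v^tx)(\ell^tz)\ne0$.

Then there is a non-singular matrix $\mathbf P$ such that

$$\{\mathbf P\mathbf S:\ \mathbf S=\mathbf S^t\ge0\}\ \subset\ \mathscr C\ \subset\ \{\mathbf P\mathbf B:\ \mathbf B+\mathbf B^t\ge0\} \tag{8}$$

*Proof.* See Appendix A. □

*Comments.* Theorem 1 is a relative of the fundamental theorem of projective geometry, and of Kakutani's characterization of Euclidean norms through projections.$^{16}$ Both also need three dimensions. Here neither preservation of lines nor an invariant norm is given in advance. Maximality properties of the cones defined by a Lyapunov inequality are studied in Reference 17.

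### 2.3. Characterization of the algorithms

The following is our main result.

**Theorem 2**

Let $N\ge3$ and assume $\mathscr A1$. If $\kappa=0$, assume also $\mathscr A2$. The following are equivalent.

(a) $\lambda_*(\mathbf A)\ge\lambda_*(\mathbf R)$ for all stationary data.

(b) $\lambda_*(\mathbf A)\ge\lambda_*(\mathbf R)$ for all finite Markov data.

(c) The algorithm is passive with weight $\kappa$.

When they hold, $\mathscr A2$ holds and

$$z(x)=g(x)\mathbf Q^{-1}x\quad\text{with a scalar } g(x)\ge0,\qquad x\neq0 \tag{9}$$

Moreover, any non-singular $\mathbf Q'$ with $v^t\mathbf Q'\mathbf A_bv\ge0$ for all $v$ and $b$ is a positive multiple of $\mathbf Q$. If the memory is finite, (a) extends to unbounded stationary processes for which the expectations (4) exist.

*Proof.* See Appendix A. □

With $\kappa=1$, condition (a) says that the algorithm is never slower than LMS. With $\kappa(x)=1/(\delta+\|x\|^2)$, the comparison is with normalized LMS. When (a) holds with $\kappa=0$ we call the algorithm *universally stable*. This first order notion does not exclude growth at a rate $o(\mu)$. For the products (3) themselves we obtain the following.

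**Corollary 1**

Let $N\ge3$ and assume $\mathscr A1$.

(i) If the algorithm is passive with weight $\kappa$, then for any ergodic stationary data, almost surely,

$$\limsup_{n\to\infty}\frac1n\log\|\Delta_n\|\le-\mu\lambda_*(\mathbf R)+o(\mu)$$

(ii) Suppose that $\mathscr A2$ holds and the algorithm is not passive with weight zero. Then there are finite Markov data, constants $a,\mu_0>0$ and a non-empty open cone of initial errors such that

$$\liminf_{n\to\infty}\frac1n\log\|\Delta_n\|\ge a\mu \tag{10}$$

on every sample path, for all $0<\mu<\mu_0$ and all $\Delta_0$ in the cone.

*Proof.* See Appendix A. □

In part (i), how small $\mu$ must be depends on the data. To obtain a uniform notion, put

$$\gamma_r(\mu)=\limsup_{n\to\infty}\frac1n\log\sup\|(\mathbf I-\mu\mathbf T_n)\cdots(\mathbf I-\mu\mathbf T_1)\|$$

where the supremum is over all sequences with $\|X_k\|\le r$. We call the algorithm *uniformly stable* if $\limsup_{\mu\to0}\gamma_r(\mu)/\mu\le0$ for every $r$.

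**Theorem 3**

Let $N\ge3$ and assume $\mathscr A1$ and $\mathscr A2$. The algorithm is uniformly stable if and only if there is a symmetric $\mathbf Q>0$ with $\mathbf Q\mathbf A_b+\mathbf A_b^t\mathbf Q\ge0$ for every burst.

*Proof.* See Appendix A. The sufficiency is the classical averaging argument.$^{7}$ □

## 3. EXAMPLES

In this section $\kappa=0$, $\mathscr A1$ is assumed, and $M=0$ and $N\ge3$ unless stated otherwise.

### 3.1. Memoryless gains

Let $Z_n=z(X_n)$ satisfy $\mathscr A2$. The algorithm is universally stable exactly when $z(x)=g(x)\mathbf Px$ for $x\ne0$, with $g\ge0$, $\mathbf P$ non-singular and $\mathbf P+\mathbf P^t\ge0$. Necessity is (9). For sufficiency, $\mathbf P^{-1}\mathbf A_b$ is symmetric and non-negative, which gives (6) and (7).

Two common gains are not of this form. One applies an odd, non-decreasing, non-linear function to each entry of $x$, as in Reference 10. The other keeps only a fixed number (at least one and fewer than $N$) of the entries of largest modulus. Both satisfy $x^tz(x)\ge\|x\|\|z(x)\|/N$ and do not vanish for large $x$. Taking a large $x$ nearly parallel to $\ell$ verifies $\mathscr A2$, so Corollary 1(ii) applies to both.

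The condition $N\ge3$ is needed. For $N=2$ let $z(x)=(x_1^3,x_2^3)^t$, which satisfies $\mathscr A2$ but not (9). Then $\operatorname{trace}\mathbf A\ge0$ and

$$\det\mathbf A=\tfrac12\mathbb E\{(p^3-q^3)(p-q)\}\ge0$$

where $p=x_1x_2'$, $q=x_2x_1'$ and $x,x'$ are independent copies of the regressor. The algorithm is therefore universally stable.

### 3.2. Preconditioners estimated from past data

Let $Z_n=\mathbf K_nX_n$, where $\mathbf K_n$ is a function of $X_{n-1},X_{n-2},\dots$ whose value $\mathbf P$ at the zero past is non-singular. Then *the algorithm is universally stable if and only if $\mathbf P+\mathbf P^t\ge0$ and, on all bounded pasts, $\mathbf K_n=g_n\mathbf P$ with scalars $g_n\ge0$.*

Sufficiency follows as in Section 3.1. For necessity, append the term $sx$ to a past with finitely many non-zero terms and let $s\to\infty$ in (6). This gives $(v^t\mathbf Q\mathbf K_nx)(v^tx)\ge0$ for all $v,x$. Hence $\mathbf Q\mathbf K_n$ is a non-negative multiple of $\mathbf I$, and $\mathscr A1$ extends this to all bounded pasts.

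Independent data cannot reveal this restriction. If $\mathbf K_n$ is symmetric positive definite and the data are i.i.d., then $\mathbf A=\mathbb E\{\mathbf K_0\}\mathbb E\{X_0X_0^t\}$ has non-negative eigenvalues.

### 3.3. Windowed least squares gains

Let

$$Z_n=\Big(\delta\mathbf I+\sum_{j\ge0}c_jX_{n-j}X_{n-j}^t\Big)^{-1}X_n$$

with $\delta,c_0,c_1>0$ and summable $c_j\ge0$. This covers sliding and exponential windows that are held fixed as $\mu\to0$. By (9), the only candidate for $\mathbf Q$ is $\mathbf I$, up to scale. With $e_1,e_2$ the first two coordinate vectors, the burst $X_1=se_1$, $X_2=s(3e_1+e_2)$ gives

$$c_0\mathbf A_b\to e_1e_1^t+e_2(3e_1+e_2)^t\qquad(s\to\infty)$$

The quadratic form of the limit at $e_1-e_2$ equals $-1$. So however long the window, the algorithm diverges for some finite Markov data at all small step sizes. By contrast, the regularized affine projection algorithm ($M>0$) has symmetric $\mathbf T_n\ge0$ and is uniformly stable.

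### 3.4. The role of the second inequality

Let $N=3$ and $Z_n=\mathbf P(X_n+X_{n-1})$. Take $\mathbf P=\operatorname{diag}(\mathbf I+\theta\mathbf J,1)$, where $\theta>0$ and $\mathbf J$ is the plane rotation by $\pi/2$. Inequality (6) holds with $\mathbf Q=\mathbf P^{-1}$. Now take

$$X_n=(\cos(\omega n+\phi),\ \sin(\omega n+\phi),\ 0)^t$$

with uniform phase $\phi$. Then $\mathbf A$ has the eigenvalue $\frac12(1+i\theta)(1+e^{-i\omega})$, whose real part is negative for $\omega$ slightly above $\pi$. Thus (7) cannot be omitted.

## 4. APPLICATION TO ADAPTIVE FILTERS

### 4.1. Tapped delay lines

A delay line produces only special regressor sequences, so it needs a separate argument. Let $M=0$ and

$$X_n=(x_n,\dots,x_{n-N+1})^t,\quad Z_n=(z_n,\dots,z_{n-N+1})^t,\quad z_n=\Phi(x_n,x_{n-1},\dots) \tag{11}$$

where $\Phi$ is any scalar filter satisfying $\mathscr A1$. Call the length $N$ *safe* if $\lambda_*(\mathbf A)\ge0$ for every bounded stationary input $\{x_n\}$.

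**Theorem 4**

The following are equivalent.

(a) Infinitely many lengths are safe.

(b) All lengths are safe.

(c) On bounded inputs $z_n=\sum_{j\ge0}h_jx_{n-j}$, where $\sum|h_j|<\infty$ and $H(\omega)=\sum h_je^{-ij\omega}$ has non-negative real part for all $\omega$.

If $\Phi$ depends only on $x_n,\dots,x_{n-L}$ and is not linear, then no length $N\ge6L+3$ is safe. For any length that is not safe, the conclusion of Corollary 1(ii) holds with finite Markov data of the form (11).

*Proof.* See Appendix B. □

The implication from (c) to (b), and the role of positive realness among linear filters, are classical.$^{7}$ The case $L=0$ corresponds to the counterexample of Reference 10. The new assertion is that no use of fading memory can make a non-linear filter safe at all lengths.

### 4.2. The LMS algorithm

We return to unrestricted regressors, with $M=0$. Let $\mathbf R_X=\mathbb E\{X_0X_0^t\}$ and, when $\lambda_*(\mathbf A)>0$, define $\mathscr E$ by

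$$\mathbf A\mathbf\Pi+\mathbf\Pi\mathbf A^t=\mathbb E\{Z_0Z_0^t\},\qquad \mathscr E=\operatorname{trace}\{\mathbf\Pi\mathbf R_X\} \tag{12}$$

In the setting of Theorem 4 of Reference 1, with constant $W$ and independent white noise of variance $\sigma_w^2$, the steady state excess mean square error is $\mu\sigma_w^2\mathscr E+o(\mu)$. For LMS, $\mathscr E=\frac12\operatorname{trace}\mathbf R_X$.

**Corollary 2**

Let $N\ge3$ and $M=0$, and assume $\mathscr A1$. Suppose that the algorithm is uniformly stable and that $\lambda_*(\mathbf A)\ge\lambda_*(\mathbf R_X)$ for all stationary data. Then $\mathscr E\ge\frac12\operatorname{trace}\mathbf R_X$ for all stationary data with $\mathbf R_X>0$.

*Proof.* Theorem 2 with $\kappa=1$ gives $\mathscr A2$ and a matrix $\mathbf Q$. By Theorem 3 and uniqueness, $\mathbf Q$ is symmetric positive definite. By Lemma 1 of Appendix A, (6) holds for the pair $(\mathbf A,\mathbf R_X)$. For a unit eigenvector $v$ of $\mathbf Q$ it gives $v^t\mathbf Av\ge v^t\mathbf R_Xv$. Summing over an orthonormal eigenbasis yields $\operatorname{trace}\mathbf A\ge\operatorname{trace}\mathbf R_X$.

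Since $\mathbf A$ is non-singular, so is $\mathbb E\{Z_0Z_0^t\}$, and hence $\mathbf\Pi>0$. From (12), $\mathbb E\{Z_0^t\mathbf\Pi^{-1}Z_0\}=2\operatorname{trace}\mathbf A$. The Cauchy–Schwarz inequality gives

$$(\operatorname{trace}\mathbf A)^2=(\mathbb E\{X_0^tZ_0\})^2\le\mathbb E\{X_0^t\mathbf\Pi X_0\}\,\mathbb E\{Z_0^t\mathbf\Pi^{-1}Z_0\}=2\mathscr E\operatorname{trace}\mathbf A$$

and the claim follows. □

*Comments.* When $\mathbf R_X$ is known, LMS-Newton gives the best first order compromise between speed and accuracy.$^{18}$ Corollary 2 shows that a uniformly stable algorithm in our class cannot be more accurate than LMS on one input without being slower than LMS on some input. This property differs from the $H^\infty$ optimality of LMS,$^{19}$ where the worst case is taken over the noise.

## 5. CONCLUSION

For three or more weights and gains with fading memory, a first order rate guarantee for all data is equivalent to passivity with respect to a constant matrix. Under $\mathscr A2$ the same holds for first order stability. On delay lines with gains of the form (11), stability at all lengths leaves only the linear positive real filters. The results do not cover gains that depend on the outputs or on the step size, such as a window that lengthens as $\mu$ decreases. Delay line gains not of the form (11) also remain to be classified.

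## APPENDIX A

We repeatedly use the following elementary fact.

(F) If $x\ne0$ and $(v^ty)(v^tx)\ge0$ for all $v$, then $y=gx$ with $g\ge0$.

*Proof of Theorem 1.* For $v\ne0$ the convex cone $\mathscr Cv$ does not contain $-v$, so it lies in a closed half-space through the origin. The same argument applies to the transposed matrices. Thus for each $v\ne0$ there is an $\ell\ne0$, and for each $\ell\ne0$ there is a $v\ne0$, such that

$$\ell^t\mathbf Av\ge0\quad\text{for all }\mathbf A\in\mathscr C \tag{13}$$

*Step 1: normalization.* Choose a countable set $\Gamma_0\subset\Gamma$ whose first components are dense in $\mathbb R^N$, and whose matrices $zx^t$ span the same linear space as those of $\Gamma$. Then (ii) holds for $\Gamma_0$. Choose $\ell_0$ with $\ell_0^tz\ne0$ throughout $\Gamma_0$, and let $v_0$ correspond to it in (13).

A pair in $\Gamma_0$ with $v_0^tx\ne0$ has $(v_0^tx)(\ell_0^tz)>0$. Hence $(x/v_0^tx,\ z/\ell_0^tz)\in\Gamma$. Let $\Gamma_1$ be the set of these normalized pairs. Its first components are dense in the affine hyperplane $E=\{x:v_0^tx=1\}$, which we identify with $\mathbb R^{N-1}$. Its second components satisfy $\ell_0^tz=1$ and, by (ii), span $\mathbb R^N$.

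*Step 2: monotonicity.* We adapt the familiar argument that a quasi-affine function on a whole space depends on one linear form. Fix $\ell\notin\mathbb R\ell_0$. By the spanning property, $\ell^tz$ is not constant on $\Gamma_1$. Let $c$ lie strictly between its infimum and supremum. Applying (13) to $\ell-c\ell_0$ gives an affine function $a_c$ on $E$, not identically zero, with

$$a_c(x)(\ell^tz-c)\ge0\quad\text{on }\Gamma_1$$

Since $\ell^tz-c$ takes both signs, $a_c$ is not constant.

For two such values $c<c'$, the open half-spaces $\{a_c<0\}$ and $\{a_{c'}>0\}$ are disjoint. Otherwise, by density, some pair would satisfy $c'\le\ell^tz\le c$. Therefore the linear parts of all the $a_c$ are positive multiples of one non-zero linear form $u_\ell$.

If $\ell^tz>\ell^tz'$, a value $c$ between them gives $a_c(x)\ge0\ge a_c(x')$. Consequently, on $\Gamma_1$,

$$u_\ell(x)<u_\ell(x')\ \Longrightarrow\ \ell^tz\le\ell^tz' \tag{14}$$

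Put $F_\ell(s)=\sup\{\ell^tz:(x,z)\in\Gamma_1,\ u_\ell(x)<s\}$. By density and (14), $F_\ell$ is finite and non-decreasing, and

$$F_\ell(u_\ell(x))\le\ell^tz\le F_\ell(u_\ell(x)+)\quad\text{on }\Gamma_1 \tag{15}$$

In particular $F_\ell$ is not constant. Define $f_\ell=F_\ell\circ u_\ell$, and $f_{c\ell_0}=c$. By (15), for almost every $x\in E$ the value $f_\ell(x)$ is the limit of $\ell^tz'$ as $x'\to x$ along $\Gamma_1$. Hence

$$f_{\ell_1+\ell_2}=f_{\ell_1}+f_{\ell_2}\quad\text{almost everywhere} \tag{16}$$

*Step 3: the forms $u_\ell$ are not all proportional.* Suppose they are all multiples of one form $u$. Given any three pairs $(x_i,z_i)\in\Gamma_1$, choose $(x_\pm,z_\pm)\in\Gamma_1$ with $u(x_-)<u(x_i)<u(x_+)$ for $i=1,2,3$. A non-zero $\ell$ orthogonal to $z_-$ and $z_+$ is not a multiple of $\ell_0$, and (14) gives $\ell^tz_i=0$. Thus the three vectors $z_i$ lie in the span of $z_-$ and $z_+$. This contradicts the spanning property, because $N\ge3$.

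*Step 4: linearity.* Fix $\ell_1\notin\mathbb R\ell_0$. By Step 3 there is an $\ell_2$ for which $s_1=u_{\ell_1}$ and $s_2=u_{\ell_2}$ are independent. Complete them to linear coordinates on $E$. Relation (16) is then an equation of Pexider type, which we solve by differentiation.

The function $f_{\ell_1+\ell_2}$ depends on at most one linear form. It is therefore constant along some non-zero direction $(d_1,d_2,0,\dots,0)$. Differentiating (16) in this direction, in the sense of distributions, gives

$$d_1F_{\ell_1}'(s_1)+d_2F_{\ell_2}'(s_2)=0$$

Since $F_{\ell_2}'\ne0$, we have $d_1\ne0$. Differentiating in $s_1$ gives $F_{\ell_1}''=0$. Being monotone, $F_{\ell_1}$ is affine everywhere, and (15) shows that $\ell_1^tz$ is an affine function of $x$ on $\Gamma_1$.

Affine functions on $E$ extend to linear functions on $\mathbb R^N$. Hence $z=\mathbf Px$ on $\Gamma_1$ for some matrix $\mathbf P$, which is non-singular by the spanning property. By closure and homogeneity, $\mathbf Pxx^t\in\mathscr C$ for all $x\in\mathbb R^N$. Convexity gives the first inclusion in (8).

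*Step 5: the second inclusion.* Given $v\ne0$, take $\ell$ from (13). Then $(\ell^t\mathbf Px)(v^tx)\ge0$ for all $x$. By (F), $\mathbf P^t\ell$ is a positive multiple of $v$. Thus (13) says that $v^t\mathbf P^{-1}\mathbf Av\ge0$ on $\mathscr C$. □

The remaining proofs need two lemmas, both under $\mathscr A1$. For a given bound on the data, let $\varepsilon(m)$ be the largest difference between the values of $\mathbf T_n$ at two pasts that agree in their $m$ most recent terms. Then $\varepsilon(m)\to0$. If $b(m)$ is the burst that keeps only the terms $X_1,\dots,X_m$ of a bounded sequence, then

$$\Big\|\mathbf A_{b(m)}-\sum_{n=1}^m\mathbf T_n\Big\|\le\sum_{n=1}^m\varepsilon(n)+O(1)=o(m) \tag{17}$$

uniformly over all sequences with that bound.

Write a burst $b$ as a word of length $p$, and let $G\ge M$. The *repetition process* of $b$ is the stationary succession of cycles, each consisting of this word followed by $G$ or $G+1$ zeros according to independent fair coin tosses. It is a function of an irreducible aperiodic chain with $p+G+1$ states. If $b$ is *spanning*, meaning that its terms span $\mathbb R^N$, the process is finite Markov data.

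**Lemma 1**

Let $\mathscr K$ be the closure of the set of non-negative multiples of the pairs $(\mathbf A_b,\mathbf R_b)$.

(i) $\mathscr K$ is a convex cone.

(ii) $\mathscr K$ contains the pair (4) of any stationary data. For finite memory, boundedness may be replaced by existence of the expectations.

(iii) The multiples of pairs of spanning bursts are dense in $\mathscr K$. So are the multiples of pairs of finite Markov data.

*Proof.* (i) Place finitely many bursts one after another and let the gaps grow. By $\mathscr A1$, the pair of the resulting burst tends to the sum of their pairs. Repetition and scaling give all non-negative rational combinations, and closure gives the rest.

(ii) The expectation of $(\mathbf A_{b(m)},\mathbf R_{b(m)})/m$ lies in $\mathscr K$, and by (17) it tends to $(\mathbf A,\mathbf R)$.

For finite memory and unbounded data, the difference in (17) consists of two boundary terms whose laws do not depend on $m$ for large $m$. It is therefore $o(m)$ in probability. Hence the ergodic limit of the averaged pair lies in $\mathscr K$ almost surely, and so does its expectation.

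(iii) Join $q$ widely separated copies of $b$ to one fixed spanning burst, divide by $q$, and let $q\to\infty$. This proves the first claim.

In the repetition process of $b$, only the first $p+M$ places of a cycle can have $\mathbf T_n\ne0$. At these places $\mathbf T_n$ is within $\varepsilon(G)$ of its value for the burst. Each of them has stationary probability $1/(p+G+\frac12)$. Hence $(p+G+\frac12)(\mathbf A,\mathbf R)\to(\mathbf A_b,\mathbf R_b)$ as $G\to\infty$. □

**Lemma 2**

(i) For ergodic stationary data, $\limsup_n n^{-1}\log\|\Delta_n\|\le-\mu\lambda_*(\mathbf A)+o(\mu)$ almost surely.

(ii) Suppose $\lambda_*(\mathbf A_b)<0$ and $G$ is large. Then (10) holds on every path of the repetition process of $b$, for some $a>0$, all small $\mu$ and all $\Delta_0$ in a fixed non-empty open cone.

*Proof.* Both parts are standard averaging arguments.

(i) For $\beta<\lambda_*(\mathbf A)$ there is an inner product norm with $\|\mathbf I-s\mathbf A\|\le1-\beta s+O(s^2)$ as $s\downarrow0$. For small $\mu m$, the product over a block of $m$ steps has norm at most

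$$1-\beta\mu m+\mu\Big\|\sum(\mathbf T_n-\mathbf A)\Big\|+O(\mu^2m^2)$$

where the sum runs over the block. Take logarithms, average over the $m$ possible offsets of the blocks, and apply the ergodic theorem. The upper limit is then at most

$$-\mu\Big(\beta-\frac1m\mathbb E\Big\|\sum_{n=1}^m(\mathbf T_n-\mathbf A)\Big\|-O(\mu m)\Big)$$

Divide by $\mu$ and let $\mu\to0$, then $m\to\infty$, then $\beta\to\lambda_*(\mathbf A)$.

(ii) Choose $0<\beta<-\lambda_*(\mathbf A_b)$ so that $\mathbf F=-\mathbf A_b-\beta\mathbf I$ has no eigenvalue on the imaginary axis. Solve a Lyapunov equation on the stable and on the unstable subspace of $\mathbf F$. This gives a symmetric $\mathbf H$ with $\mathbf H\mathbf F+\mathbf F^t\mathbf H>0$ and largest eigenvalue $h>0$. So there is an $\eta>0$ with

$$-(\mathbf H\mathbf A'+\mathbf A'^t\mathbf H)\ge2\beta\mathbf H+\eta\mathbf I$$

for all $\mathbf A'$ near $\mathbf A_b$. For large $G$, the sum of the $\mathbf T_n$ over any cycle is such an $\mathbf A'$. The product over the cycle is $\mathbf U=\mathbf I-\mu\mathbf A'+O(\mu^2)$. Hence $\mathbf U^t\mathbf H\mathbf U\ge(1+2\beta\mu)\mathbf H$ for small $\mu$.

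Let $\Delta_0^t\mathbf H\Delta_0>\frac h2\|\Delta_0\|^2$. Products over incomplete cycles are $\mathbf I+O(\mu)$. Thus $\Delta_n^t\mathbf H\Delta_n$ is positive when the first full cycle begins, and is multiplied by at least $1+2\beta\mu$ in each cycle. Cycles have length at most $p+G+1$, which gives (10). □

*Proof of Theorem 2.* Clearly (a) implies (b).

*(b) implies (c).* By Lemma 1(iii), continuity and homogeneity,

$$\lambda_*(\mathbf A)\ge\lambda_*(\mathbf R)\ge0\quad\text{for all }(\mathbf A,\mathbf R)\in\mathscr K \tag{18}$$

Suppose $\kappa>0$. For any basis $x_1,\dots,x_N$, apply (18) to the sum of the corresponding impulse pairs. It shows that $\sum z(x_i)x_i^t$ is non-singular, so the $z(x_i)$ form a basis. Any non-zero vector belongs to a basis, and a basis can be chosen outside any hyperplane. Hence $\mathscr A2$ holds in this case too.

Apply Theorem 1 to the closure of the set of first components of $\mathscr K$, and put $\mathbf Q=\mathbf P^{-1}$. Since $\lambda_*(\mathbf Pxx^t)\ge0$, we have $x^t\mathbf Px\ge0$ for all $x$, and so $\mathbf Q+\mathbf Q^t\ge0$. The second inclusion in (8) and (F) give (9).

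If $\mathbf Q'$ is as in the theorem, the first inclusion and (F) show that every $x\neq0$ is an eigenvector of $\mathbf Q'\mathbf P$ with a positive eigenvalue. Thus $\mathbf Q'$ is a positive multiple of $\mathbf Q$.

Now let $\mathbf V$ have $k\in\{1,2\}$ orthonormal columns, and suppose that $\mathbf Q_V=\mathbf V^t\mathbf Q\mathbf V$ is non-singular. Its symmetric part is non-negative, so $\det\mathbf Q_V>0$. By $\mathscr A2$, the orthogonal complement of the range of $\mathbf V$ has a basis $x_1,\dots,x_{N-k}$ with $g(x_i)>0$. Put

$$\mathbf S=\sum g(x_i)x_ix_i^t,\qquad\mathbf S'=\sum\kappa(x_i)x_ix_i^t$$

For each burst $b$ and each $s>0$, the pair $(\mathbf A_b+s\mathbf P\mathbf S,\ \mathbf R_b+s\mathbf S')$ lies in $\mathscr K$. As $s\to\infty$,

$$\lambda_*(\mathbf R_b+s\mathbf S')\to\lambda_*(\mathbf V^t\mathbf R_b\mathbf V)$$

Indeed, for $\kappa>0$ the kernel of $\mathbf S'$ is the range of $\mathbf V$, and for $\kappa=0$ both sides vanish. Computing in an orthonormal basis that extends $\mathbf V$, we also find

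$$s^{k-N}\det(\mathbf Q\mathbf A_b+s\mathbf S-\lambda\mathbf Q)\to C\det(\mathbf V^t\mathbf Q\mathbf A_b\mathbf V-\lambda\mathbf Q_V)$$

locally uniformly in $\lambda\in\mathbb C$, with a constant $C>0$.

By Hurwitz's theorem, each eigenvalue of $\mathbf Q_V^{-1}\mathbf V^t\mathbf Q\mathbf A_b\mathbf V$ is a limit of eigenvalues of $\mathbf A_b+s\mathbf P\mathbf S$. By (18), its real part is at least $\lambda_*(\mathbf V^t\mathbf R_b\mathbf V)$. Summing the $k$ eigenvalues and multiplying by $\det\mathbf Q_V$ gives (6) and (7).

It remains to treat singular $\mathbf Q_V$. For $k=1$, inequality (6) is then the second inclusion in (8). For $k=2$, the polynomial $\det(\mathbf V^t\mathbf Q\mathbf V)$ is not identically zero. It is positive on any plane where the skew part of $\mathbf Q$ does not vanish, and if there is no such plane then $\mathbf Q>0$. So the planes with non-singular $\mathbf Q_V$ are dense, and (7) follows by continuity.

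*(c) implies (a).* This step does not use $\mathscr A2$. By homogeneity and continuity, (6) and (7) hold for every $(\mathbf A,\mathbf R)\in\mathscr K$. They remain true with $\mathbf A$ replaced by $\mathbf A'=\mathbf A+\eta\mathbf Q^{-1}$, where $\eta>0$. The symmetric part of $\mathbf Q\mathbf A'$ is then positive definite.

Let $\lambda$ be an eigenvalue of $\mathbf A'$. Take $k=1$ if it is real and $k=2$ otherwise. There is a $\mathbf V$ with $k$ orthonormal columns such that $\mathbf A'\mathbf V=\mathbf V\mathbf\Lambda$ and $\operatorname{trace}\mathbf\Lambda=k\operatorname{Re}\lambda$. The matrix $\mathbf V^t\mathbf Q\mathbf A'\mathbf V=\mathbf Q_V\mathbf\Lambda$ is non-singular, so $\det\mathbf Q_V>0$. Inequality (6) or (7) now gives

$$\operatorname{Re}\lambda\ge\lambda_*(\mathbf V^t\mathbf R\mathbf V)\ge\lambda_*(\mathbf R)$$

Letting $\eta\to0$ proves (18). Lemma 1(ii) gives (a) and its extension to unbounded data. □

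*Proof of Corollary 1.* Part (i) follows from the implication just proved and Lemma 2(i). In part (ii), Theorem 2 and Lemma 1 give a spanning burst with $\lambda_*(\mathbf A_b)<0$, and Lemma 2(ii) applies. □

*Proof of Theorem 3.* Suppose $\mathbf Q$ exists, and use the norm $(\Delta^t\mathbf Q\Delta)^{1/2}$. Then $\|\mathbf I-\mu\mathbf A_b\|^2\le1+\mu^2\|\mathbf A_b\|^2$. By (17), for $\mu m\le1$ every product of $m$ consecutive factors has norm at most $1+\mu\,o(m)+O(\mu^2m^2)$. Divide its logarithm by $\mu m$, let $\mu\to0$, and then let $m\to\infty$. This proves uniform stability.

Conversely, assume uniform stability. By Lemma 2(ii), $\lambda_*(\mathbf A_b)\ge0$ for all bursts. Lemma 1 and Theorem 2 then give passivity with weight zero. It suffices to show that $\mathbf P=\mathbf Q^{-1}$ is symmetric.

If it is not, there is an $N\times2$ matrix $\mathbf E$ of rank two with

$$\mathbf C=\mathbf E^t\mathbf P\mathbf E=\mathbf D-\theta\mathbf J,\qquad\mathbf D=\mathbf D^t\ge0,\quad\theta>0$$

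where $\mathbf J$ is the rotation by $\pi/2$. We claim that some finite product of matrices $\exp(-\tau\mathbf Cuu^t)$, with $\tau>0$ and unit $u\in\mathbb R^2$, has spectral radius above one.

If $\mathbf D>0$, change $\mathbf E$ so that $\mathbf D=\mathbf I$. As $\tau\to\infty$, the exponential tends to $\mathbf I-\mathbf Cuu^t$. With $\varphi=\pi/q$ and $u_j=(\cos j\varphi,\sin j\varphi)^t$,

$$(\mathbf I-\mathbf Cu_ju_j^t)\mathbf Ju_{j-1}=(\cos\varphi+\theta\sin\varphi)\mathbf Ju_j$$

Since $u_q=-u_0$, the product over $j=1,\dots,q$ has the eigenvalue $-(\cos\varphi+\theta\sin\varphi)^q$. Its modulus exceeds one for large $q$, and the claim follows by taking $\tau$ large.

If $\mathbf D$ is singular, take a unit $u$ with $\mathbf Du=0$ and put $u'=\mathbf Ju$. Then

$$\exp(-\tau\mathbf Cuu^t)=\mathbf I+\tau\theta u'u^t,\qquad\exp(-\mathbf Cu'u'^t)=\mathbf I-s\mathbf Cu'u'^t$$

for some $s>0$. The trace of their product is a constant minus $\tau s\theta^2$. It is unbounded in $\tau$, which proves the claim.

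For $x=\mathbf Eu$ we have $\mathbf E^t\exp(-\tau\mathbf Pxx^t)=\exp(-\tau\mathbf Cuu^t)\mathbf E^t$. So the corresponding $N\times N$ product $\mathbf U$ also has spectral radius above one. By (9) and $\mathscr A2$, after rescaling the vectors we can write its factors as $\exp(-\tau_jz(x_j)x_j^t)$ with $\tau_j>0$.

Now use a periodic input. One period presents, for each $j$ in turn, $\lfloor\tau_j/\mu\rfloor$ copies of the word consisting of $x_j$ followed by $G$ zeros. Each word contributes a factor

$$\mathbf I-\mu z(x_j)x_j^t+O(\mu\varepsilon(G)+\mu^2)$$

so the product over one period is $\mathbf U+O(\varepsilon(G)+\mu)$. For a fixed large $G$ and all small $\mu$, its spectral radius exceeds a constant greater than one. The period has length $O(1/\mu)$. Hence $\gamma_r(\mu)\ge a\mu$ for some $r,a>0$, a contradiction. □

## APPENDIX B

**Lemma 3**

Let $E$ be a Euclidean space, and let $\Gamma_1,\Gamma_2,\Gamma_3\subset E\times E$ each have first projection equal to $E$. Suppose that

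$$\langle\alpha_1+\alpha_2+\alpha_3,\ \beta_1+\beta_2+\beta_3\rangle\ge0\quad\text{whenever }(\alpha_j,\beta_j)\in\Gamma_j$$

Then $\Gamma_1$ is the graph of an affine map.

*Proof.* Choose maps $f_2,f_3:E\to E$ with graphs in $\Gamma_2,\Gamma_3$, and put $\psi(s)=-f_3(-s)$. For $(\alpha,\beta)\in\Gamma_1$ the hypothesis gives

$$\langle s-s',\ \beta+f_2(s-\alpha)-\psi(s')\rangle\ge0\quad\text{for all }s,s' \tag{19}$$

Write (19) for $s'$ and for $s''$, with $s$ their midpoint, and add. This gives $\langle s''-s',\psi(s'')-\psi(s')\rangle\ge0$, so $\psi$ is monotone. A monotone map defined on all of a Euclidean space is locally bounded and almost everywhere continuous.$^{20}$

At a continuity point $s$, let $s'\to s$ in (19) from every direction. We obtain $\beta+f_2(s-\alpha)=\psi(s)$. Comparison with a fixed pair $(0,\beta_0)\in\Gamma_1$ yields

$$\beta-\beta_0=\psi(s)-\psi(s-\alpha)\quad\text{for almost every }s$$

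Thus $\beta-\beta_0$ is a function of $\alpha$ that is additive and locally bounded, and hence linear. □

*Proof of Theorem 4.* Assume (c), and let $\nu$ be the spectral measure of the second moments of the input. Then

$$v^t\mathbf Av=\int\operatorname{Re}H(\omega)\,\Big|\sum_jv_je^{-ij\omega}\Big|^2d\nu(\omega)\ge0$$

This gives (b), and (b) implies (a).

For the converse statements, consider an input of period $N$ with a uniformly random shift. The matrix $\mathbf A$ is circulant. Its eigenvalues are $\hat z(\omega)\overline{\hat x(\omega)}/N$ for $\omega\in2\pi\mathbb Z/N$, where $\hat x(\omega)=\sum_{n=0}^{N-1}x_ne^{-in\omega}$ and $\hat z$ is defined in the same way. So if $N$ is safe, every input of period $N$ satisfies

$$\operatorname{Re}\{\hat z(\omega)\overline{\hat x(\omega)}\}\ge0,\qquad\omega\in2\pi\mathbb Z/N \tag{20}$$

Below we apply Lemma 3 with $E=\mathbb R$ if $e^{i\omega}$ is real, and with $E=\mathbb C\cong\mathbb R^2$ otherwise.

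*Finite memory.* Let $N\ge6L+3$ be safe. Divide the first $6L+3$ places of a period into three slots of length $2L+1$. Let the input be arbitrary on the first $L+1$ places of each slot and zero elsewhere. The output on a slot depends only on the input in that slot. Outside the slots it equals $\Phi(0)$.

Fix $\omega\in2\pi\mathbb Z/N$. Let $\Gamma_j$ consist of the possible contributions of slot $j$ to $(\hat x(\omega),\hat z(\omega))$, with the constant contribution from outside the slots added to $\Gamma_3$. If $L\ge1$, each first projection equals $E$.

By (20) and Lemma 3, $\sum_{n=0}^{2L}z_ne^{-in\omega}$ is an affine function of $x_0,\dots,x_L$. Inverting the Fourier transform shows that $z_L=\Phi(x_L,\dots,x_0)$ is affine. If $L=0$, the frequency $\omega=0$ alone gives the same conclusion. Small constant inputs of both signs in (20) show that the constant term vanishes. Hence $\Phi$ is linear.

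*(a) implies (c).* Let $N\to\infty$ through safe lengths. An input with a single sample $\pm1$ per period has $\hat x(0)=\pm1$ and $\hat z(0)=N\Phi(0)+o(N)$. So (20) gives $\Phi(0)=0$.

Fix an integer $p\ge1$, a frequency $\omega\in2\pi\mathbb Z/p$ and three inputs of period $p$. Let $(\alpha_j,\beta_j)$ be the Fourier sums at $\omega$, over one period, of the $j$th input and its output. Let $\varepsilon(\cdot)$ now denote the fading memory modulus of $\Phi$, and put

$$\sigma_N=1+\sum_{n\le N}\varepsilon(n),\qquad m=\lceil\sqrt{N\sigma_N}\rceil$$

Then $\sigma_N=o(m)$ and $m=o(N)$.

Form a period of length $N$ from $m$ periods of each of the three inputs in turn, followed by zeros. On these four segments the output differs from the respective periodic outputs, and from zero on the last, by errors whose absolute values sum to $O(\sigma_N)$.

Let $\omega_N$ be a point of $2\pi\mathbb Z/N$ nearest to $\omega$. For $0\le n<3mp$ we have $e^{-in\omega_N}=e^{-in\omega}+O(m/N)$. Therefore

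$$\hat x(\omega_N)/m\to\alpha_1+\alpha_2+\alpha_3,\qquad\hat z(\omega_N)/m\to\beta_1+\beta_2+\beta_3$$

By (20), Lemma 3 applies with each $\Gamma_j$ equal to the set of pairs $(\alpha,\beta)$ of all inputs of period $p$. This set contains $(0,0)$, so $\beta$ is a real linear function of $\alpha$. Since this holds at every $\omega\in2\pi\mathbb Z/p$, the filter is linear on inputs of period $p$.

Replace any bounded past by the periodic extension of its $p$ most recent terms and let $p\to\infty$. By $\mathscr A1$, $\Phi$ is linear on all bounded pasts. Let $h_j$ be its impulse response. Truncating the past and using $\mathscr A1$ again gives $z_n=\sum h_jx_{n-j}$, and boundedness gives $\sum|h_j|<\infty$.

Now $\hat z=H\hat x$ for periodic inputs. By (20), $\operatorname{Re}H\ge0$ on the grids of all safe lengths. Their union is dense and $H$ is continuous, which proves (c).

*Divergence.* The proofs of Lemma 1(i) and (ii) remain valid for sequences of the form (11) if we join and truncate the scalar input, since this changes only a bounded number of additional boundary terms. So if $N$ is not safe, some burst of the form (11) has $\lambda_*(\mathbf A_b)<0$. Its first $N$ non-zero regressors form a non-singular triangular matrix, so it is spanning. Its repetition process is again of the form (11), and Lemma 2(ii) completes the proof. □

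## REFERENCES

1. Moustakides, G. V., 'Exponential convergence of products of random matrices: application to adaptive algorithms', *Int. J. Adapt. Control Signal Process.*, **12**, 579–597 (1998).
2. Guo, L. and L. Ljung, 'Exponential stability of general tracking algorithms', *IEEE Trans. Autom. Control*, **40**, 1376–1387 (1995).
3. Durmus, A., E. Moulines, A. Naumov, S. Samsonov and H.-T. Wai, 'On the stability of random matrix product with Markovian noise: application to linear stochastic approximation and TD learning', *Proc. COLT*, 2021; arXiv:2102.00185.
4. Massé, P.-Y. and Y. Ollivier, 'Convergence of online adaptive and recurrent optimization algorithms', arXiv:2005.05645 (2020).
5. Lorenz, D. A., S. Rose and F. Schöpfer, 'The randomized Kaczmarz method with mismatched adjoint', arXiv:1803.02848 (2018).
6. Ljung, L., 'On positive real transfer functions and the convergence of some recursive schemes', *IEEE Trans. Autom. Control*, **22**, 539–551 (1977).
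7. Anderson, B. D. O. et al., *Stability of Adaptive Systems: Passivity and Averaging Analysis*, MIT Press, Cambridge, MA, 1986.
8. Landau, I. D., D. Bismor, T.-B. Airimitoaie, B. Vau and G. Buche, 'Speeding up VSLMS adaptation algorithms using dynamic adaptation gain: analysis and applications', arXiv:2404.12672 (2024).
9. Sethares, W. A., I. M. Y. Mareels, B. D. O. Anderson, C. R. Johnson and R. R. Bitmead, 'Excitation conditions for signed regressor least mean squares adaptation', *IEEE Trans. Circuits Syst.*, **35**, 613–624 (1988).
10. Sethares, W. A., 'Adaptive algorithms with nonlinear data and error functions', *IEEE Trans. Signal Process.*, **40**, 2199–2206 (1992).
11. Rupp, M., 'Adaptive filters: stable but divergent', *EURASIP J. Adv. Signal Process.*, Article 104 (2015).
12. Reddi, S. J., S. Kale and S. Kumar, 'On the convergence of Adam and beyond', *Proc. ICLR*, 2018.
13. Khong, S. Z. and A. van der Schaft, 'On the converse of the passivity and small-gain theorems for input–output maps', *Automatica*, **97**, 58–63 (2018).
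14. Boyd, S. and L. O. Chua, 'Fading memory and the problem of approximating nonlinear operators with Volterra series', *IEEE Trans. Circuits Syst.*, **32**, 1150–1161 (1985).
15. Shorten, R., F. Wirth, O. Mason, K. Wulff and C. King, 'Stability criteria for switched and hybrid systems', *SIAM Rev.*, **49**, 545–592 (2007).
16. Kakutani, S., 'Some characterizations of Euclidean space', *Japan. J. Math.*, **16**, 93–97 (1939).
17. Cohen, N. and I. Lewkowicz, 'Convex invertible cones and the Lyapunov equation', *Linear Algebra Appl.*, **250**, 105–131 (1997).
18. Moustakides, G. V., 'Locally optimum adaptive signal processing algorithms', *IEEE Trans. Signal Process.*, **46**, 3315–3325 (1998).
19. Hassibi, B., A. H. Sayed and T. Kailath, '$H^\infty$ optimality of the LMS algorithm', *IEEE Trans. Signal Process.*, **44**, 267–280 (1996).
20. Alberti, G. and L. Ambrosio, 'A geometrical approach to monotone functions in $\mathbb R^n$', *Math. Z.*, **230**, 259–316 (1999).
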